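# Steering a two-dimensional soap bubble by its surface tension: the role of the wall and the minimal control time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed interface separates two Stokes fluids of the same viscosity $\nu$ in a bounded planar container. The only control is a small variation of the surface tension coefficient $\mu$ along the interface. Without a wall, such a variation can translate a circle but cannot deform it. We show that the flow reflected by the wall gives access to the shape. Suppose the container is a disc of radius $R$, and the target is a circle of radius $r$ whose centre lies at distance $a$ from that of the container. Then the nonlinear system is locally controllable to the target in some finite time if and only if $a<r$, that is, if and only if the target bubble covers the centre of the container. In that case it is locally controllable in every time larger than
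$$\frac{4\nu r}{\mu}\log\Big(\frac ar+\frac{R^2}{r(r-a)}\Big),$$
and in no time smaller than this value. In an arbitrary smooth container, a finite-dimensional feedback supported on any given arc stabilizes a circle locally at any prescribed exponential rate, while local controllability fails in short time.

**Contents.** 1. Introduction. 2. Functional setting and preliminaries. 3. Holomorphic extension and system transformation. 4. On the linearized system. 5. Control operators for the linear system. 6. Control of the nonlinear system. 7. Comments on possible extensions. A. Appendix.

## 1 Introduction

Court [Cou22] proved that a planar bubble at low Reynolds number can be stabilized around a circle, at any exponential rate, by a force acting on the interface. That force is an arbitrary vector field. Heat, surfactants and electrochemical actuators act on something more restricted, namely the scalar surface tension coefficient. We ask whether this coefficient suffices to bring the bubble to rest, and how long this takes. In dimension two the answer depends on the container and on the position of the bubble in it.

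### 1.1 The model

Let $\Omega\subset\mathbb R^2\simeq\mathbb C$ be a bounded connected open set with $C^\infty$ boundary. Let $\Gamma_s$ be the circle of radius $r$ centred at the origin, and assume that $\Omega$ contains the closed disc that it bounds. The interface $\Gamma(t)$ splits $\Omega$ into an inner part $\Omega^-(t)$ and an outer part $\Omega^+(t)$. We write $\tau$ for its counterclockwise unit tangent, $n$ for its outward normal, $\ell$ for arc length, and $\partial_\ell\tau=\kappa n$. With $\sigma(u,p)=\nu(\nabla u+\nabla u^T)-p\,\mathrm I$ and $[\varphi]=\varphi^+-\varphi^-$, the system is
$$
\begin{aligned}
-\operatorname{div}\sigma(u^\pm,p^\pm)=0,\quad \operatorname{div}u^\pm&=0 &&\text{in }\Omega^\pm(t),\\
u^+&=0&&\text{on }\partial\Omega,\\
[u]=0,\quad -[\sigma(u,p)]n&=\mu\,\partial_\ell\big((1+\gamma)\tau\big)&&\text{on }\Gamma(t),\\
\text{normal velocity of }\Gamma(t)&=u\cdot n .
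\end{aligned}\tag{1}
$$
The constants $\nu,\mu$ are positive, and the scalar function $\gamma$ is the control. This is the system of [Cou22] without volume forces, with the control force restricted to the form $g=\mu(\gamma\kappa n+\partial_\ell\gamma\,\tau)$. Our state is the curve itself, not a Lagrangian parameterization of it. For wellposedness of two-phase Stokes flows with constant surface tension, see [PS16, MP21].

We describe the interface as
$$\Gamma(t)=\big\{r\sqrt{1+2h(t,\theta)}\,e^{i\theta}\big\},$$
and view $h$ and $\gamma$ as functions on the unit circle $\mathbb T$. The enclosed area is $\pi r^2$ exactly when $h$ has zero mean.

Fix $\alpha\in(1/2,1)$. We write $\|\cdot\|_\beta$ for the norm of the Hölder space $C^\beta=C^\beta(\mathbb T)$. A subscript $0$ on a space selects its real-valued elements of zero mean. A *control* is a real continuous function $\gamma$ on $[0,T]\times\mathbb T$ that is bounded in $C^\alpha$. A *solution* is a function $h\in C^1([0,T]\times\mathbb T)$, bounded in $C_0^{1+\alpha}$, such that (1) holds, the Stokes problem being understood in the weak sense (5) below.

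### 1.2 Main results

**Definition 1.1.** System (1) is *locally controllable in time $T$* if for every $\epsilon>0$ there is $\eta>0$ with the following property. For each $h_0\in C_0^{1+\alpha}$ with $\|h_0\|_{1+\alpha}\le\eta$, there are a control with $\sup_t\|\gamma(t)\|_\alpha\le\epsilon$ and a solution with $h(0)=h_0$ and $h(T)=0$.

A bound on the control is needed for a minimal time to make sense, since multiplying the surface tension by a constant only changes the time scale.

**Theorem 1.1.** *Let $\Omega$ be a disc of radius $R$ whose centre is at distance $a<R-r$ from the centre of $\Gamma_s$. Set*
$$T_*=\frac{4\nu r}{\mu}\log\Big(\frac ar+\frac{R^2}{r(r-a)}\Big)\ \text{ if }a<r,\qquad T_*=+\infty\ \text{ if }a\ge r .$$

*(i) If $T>T_*$, system (1) is locally controllable in time $T$. More precisely, there is $C>0$ such that every sufficiently small $h_0\in C_0^{1+\alpha}$ admits a control and a solution with $h(0)=h_0$ and*
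$$\|h(t)\|_{1+\alpha}+\|\gamma(t)\|_\alpha\le C(T-t)^6\|h_0\|_{1+\alpha},\qquad 0\le t\le T .$$

*(ii) If $0<T<T_*$, system (1) is not locally controllable in time $T$. More precisely, there are $\epsilon>0$ and a real-analytic $h_*\in C_0^{1+\alpha}$ such that, for $0<\eta\le\epsilon$, no control with $\sup_t\|\gamma(t)\|_\alpha\le\epsilon$ steers $\eta h_*$ to $0$ at time $T$.*

Stabilization, in contrast, needs no geometric condition.

**Theorem 1.2.** *Let $\Omega$ be any container as in section 1.1.*

*(i) For every nonempty open arc $I\subset\mathbb T$ and every $\lambda>0$, there are a bounded finite-rank operator $\mathcal K_\lambda$ on $L^2_0(\mathbb T)$, with values in $C_c^\infty(I)$, and a constant $C>0$ with the following property. For every sufficiently small $h_0\in C_0^{1+\alpha}$, system (1) with $\gamma=\mathcal K_\lambda h$ has a unique global solution starting from $h_0$, and*
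$$\|h(t)\|_{1+\alpha}\le Ce^{-\lambda t}\|h_0\|_{1+\alpha}.$$

*(ii) Let $L=\sup\{|x|:[0,x]\subset\Omega\}$. The conclusion of Theorem 1.1(ii) holds whenever $0<T<\frac{4\nu r}{\mu}\log\frac Lr$.*

The closest earlier result is that of [Cou22], where a vector-valued force acts on the whole interface and exponential convergence holds up to translations. Theorem 1.2(i) uses a scalar control on a small arc and also fixes the position of the limit circle. Theorem 1.1 replaces convergence by arrival in finite time. For a linear model with inertia and vector-valued forces, approximate controllability is studied in [Cou23].

Exact local controllability is known for other free boundaries with surface tension, such as water waves [ABH18] and the Stefan problem [GM22]. There it holds in every positive time. Positive minimal times are a known feature of some linear parabolic problems [Dol73, ABGT14]. As far as we know, neither the threshold $a<r$ nor a minimal time had been identified for (1).

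### 1.3 Method

In the whole plane, a variation of surface tension on a circle produces only the normal velocity of a translation. This cancellation appears in the physics literature [Yos14, Appendix A], and is visible in formula (12) below. At the linear level, the control therefore reaches the shape only through the wall, and the control operator has an analytic kernel.

The leading part of the linearized dynamics is the half-heat equation. Its flow acts on holomorphic extensions by dilation, a fact used in control theory by Koenig [Koe17] and by Hartmann and Koenig [HK25]. Complex singularities of $h$ thus travel outward along rays. In a circular container, we find that the control can cancel a singularity once it has entered the mirror image of the bubble in the wall, and not before. The time $T_*$ is the time after which this has happened on every ray. It is finite exactly when the mirror image contains a neighbourhood of infinity, that is, when the bubble covers the centre.

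To carry this over to the nonlinear system, we work with holomorphic functions on domains that grow with time. The positive result uses a variant, with polynomial weights, of the source term method of [LTT13]. For the negative result we observe that the extended equation is a scalar conservation law away from $\mathbb T$, and we follow its characteristics. Tracking complex singularities along characteristics is a classical idea for interfacial flows, see [Tan93].

Theorem 1.2(i) follows the usual reduction to finitely many modes [Tri75], also used in [Cou22]. The new step is a unique continuation property with a single scalar observation. Properties of this kind for the Stokes system can depend on the domain [OP09]. Ours holds in every container considered here.

Section 2 sets up the spaces and the stream function, and section 3 extends the equation to the complex domain. Sections 4 and 5 treat the linearized system and its control. The theorems are proved in section 6. Section 7 lists open questions, and the Appendix contains a kernel estimate.

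## 2 Functional setting and preliminaries

We measure lengths in units of $r$ and time in units of $4\nu r/\mu$. This amounts to taking $r=\nu=1$ and $\mu=4$, so that $\Gamma_s=\mathbb T$ bounds the unit disc $\mathbb D$.

### 2.1 Function spaces and notation

Points of $\mathbb T$ are denoted by $\zeta=e^{i\theta}$ or by $\omega$, and $\langle\cdot\rangle$ is the mean over $\omega\in\mathbb T$. A prime denotes $d/d\zeta$, so that $\partial_\theta f=i\zeta f'$. For $f=\sum_j\hat f_j\zeta^j$ we set $f_+=\sum_{j\ge1}\hat f_j\zeta^j$ and $f_-=f-f_+$. Let $\Lambda$ be the Fourier multiplier $|j|$. If $f$ is real with zero mean, then $f=2\operatorname{Re}f_+$ on $\mathbb T$ and
$$(e^{-t\Lambda}f)_+(\zeta)=f_+(e^{-t}\zeta).\tag{2}$$

We call $V$ *admissible* if $V=\mathbb D$, or if $V$ is a bounded convex open set containing $\overline{\mathbb D}$. Constants may depend on an upper bound for the diameter of $V$, but not otherwise on $V$. The function $d_V=\operatorname{dist}(\cdot,\partial V)$ is concave on $V$, so
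$$d_V(t\zeta)\ge t\,d_V(\zeta)+1-t,\qquad \zeta\in V,\ 0\le t\le1.\tag{3}$$

For $F$ holomorphic in $V$, with Hölder seminorm $[F]_\alpha$, we have the Hardy–Littlewood estimates (see [Dur70, Chapter 5] for the disc):
$$[F]_\alpha\le C\sup_V d_V^{1-\alpha}|F'|,\qquad |F''|\le C[F]_\alpha\,d_V^{\alpha-2}.\tag{4}$$
The second is Cauchy's inequality. For the first, let $\varsigma=|\zeta_1-\zeta_2|<1$, integrate $F'$ along the polygonal path through $\zeta_1$, $(1-\varsigma)\zeta_1$, $(1-\varsigma)\zeta_2$, $\zeta_2$, and use (3).

For $\beta\in\{\alpha,1+\alpha\}$, let $E^\beta(V)$ be the space of complex-valued $f\in C^\beta$ such that $f_+$ extends holomorphically to $V$ with
$$\|f\|_{\beta,V}:=\|f\|_\beta+\|f_+\|_{C^\beta(\overline V)}<\infty .$$
Privalov's theorem [Dur70, Chapter 5] says that $f\mapsto f_+$ and $f\mapsto f_-$ are bounded from $C^\beta$ into $C^\beta(\overline{\mathbb D})$ and $C^\beta(\mathbb C\setminus\mathbb D)$ respectively. Together with Morera's theorem, it identifies $E^\beta(V)$ with the space of $C^\beta$ functions on
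$$\Sigma_V=\overline V\setminus\mathbb D$$
that are holomorphic in the interior, with uniformly equivalent norms. In particular $E^\beta(V)$ is an algebra, and $E^\beta(\mathbb D)=C^\beta$.

All time-dependent functions below are continuous on $[0,T]\times\mathbb T$. If such a function is bounded in $C^\beta$, it is continuous in time with values in $C^{\beta'}$ for $\beta'<\beta$. Our operations preserve this continuity, by Vitali's theorem and by Proposition 3.1 applied with a smaller exponent.

### 2.2 On the surface tension model and the stream function

Let $\Gamma_0$ be the outer component of $\partial\Omega$, and
$$\mathcal V=\{\phi\in H^2(\Omega):\ \nabla\phi=0\text{ on }\partial\Omega,\ \phi=0\text{ on }\Gamma_0\}.$$
The divergence-free fields of $H^1_0(\Omega)^2$ are the fields $\nabla^\perp\phi=(\partial_2\phi,-\partial_1\phi)$ with $\phi\in\mathcal V$. The velocity in (1) is $u=\nabla^\perp\psi$, where $\psi\in\mathcal V$ is the unique solution of
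$$\int_\Omega\Delta\psi\,\Delta\phi=-4\int_\Gamma(1+\gamma)\,\tau\cdot\partial_\ell\nabla^\perp\phi\,d\ell\qquad\text{for all }\phi\in\mathcal V.\tag{5}$$
The right-hand side is a bounded functional because $C^\alpha\subset H^{1/2}(\mathbb T)$. Put $\rho=\sqrt{1+2h}$ and $X(\zeta)=\zeta\rho(\zeta)$. Since $u\cdot n=\partial_\ell\psi$, the kinematic condition reads
$$\partial_th=\partial_\theta(\psi\circ X).$$

Let $G(z,\cdot)\in\mathcal V$ be defined by $\int_\Omega\Delta G(z,\cdot)\,\Delta\phi=\phi(z)$ for all $\phi\in\mathcal V$, and write
$$16\pi G(z,w)=|z-w|^2\log|z-w|^2+G_\Omega(z,w).$$
The function $G_\Omega$ is continuous, symmetric and biharmonic in each variable. Hence it is real-analytic on $\Omega\times\Omega$.

With the Wirtinger derivative $\partial_w$, we have $\tau\cdot\partial_\ell\nabla^\perp\phi=-2\operatorname{Im}(\tau^2\partial_w^2\phi)$. Taking $\phi=G(z,\cdot)$ in (5) gives
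$$\psi(z)=\frac1{2\pi}\operatorname{Im}\int_\Gamma(1+\gamma)\tau^2\,k\,d\ell(w),\qquad k=\frac{\bar w-\bar z}{w-z}+k_\Omega,\quad k_\Omega=\partial_w^2G_\Omega .\tag{6}$$
This holds first for $z\notin\Gamma$, and then on $\Gamma$ by dominated convergence.

**The circular container.** After a rotation, $\Omega=\{|z-a|<R\}$ with $a\ge0$ and $R>1+a$. Set
$$Q(z,z^*)=R^2-(z-a)(z^*-a).$$
Boggio's formula for the clamped disc [GGS10] is
$$G_\Omega=-|z-w|^2\log\frac{|Q(z,\bar w)|^2}{R^2}+\frac{Q(z,\bar z)Q(w,\bar w)}{R^2}.\tag{7}$$
Differentiating twice, and using $Q(z,\bar z)-Q(w,\bar z)=(w-z)(\bar z-a)$, we obtain
$$k=\frac{\bar w-\bar z}{w-z}\,\frac{Q(z,\bar z)^2}{Q(w,\bar z)^2}.\tag{8}$$
In particular $k_\Omega$ is a polynomial divided by $Q(w,\bar z)^2$.

We factor
$$Q(\zeta,z^*)=D(\zeta)\big(1-m(\zeta)z^*\big),\qquad D(\zeta)=R^2+a(\zeta-a),\qquad m(\zeta)=\frac{\zeta-a}{D(\zeta)},$$
and define
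$$U=\{\zeta\in\mathbb C:|m(\zeta)|<1\}.$$
The number $1/m(\zeta)=a+R^2/(\zeta-a)$ is the conjugate of the inverse of $\zeta$ with respect to $\partial\Omega$. So $U$ is the complement of the mirror image of $\overline{\mathbb D}$. Since $R>1+a$, the polynomial $Q$ does not vanish on $\overline{\mathbb D}\times\overline{\mathbb D}$, and hence $\overline{\mathbb D}\subset U$.

If $a<1$, then $U$ is the disc with diameter $\big(a-\frac{R^2}{1+a},\,a+\frac{R^2}{1-a}\big)$, and $m$ is bi-Lipschitz from $\overline U$ onto $\overline{\mathbb D}$. If $a\ge1$, then $m$ increases on $[1,\infty)$ from $m(1)>-1$ towards $1/a\le1$. Therefore
$$[1,e^{T_*})\subset U\ \text{ in all cases},\qquad U\subset e^{T_*}\mathbb D\ \text{ if }a<1.\tag{9}$$

## 3 Holomorphic extension and system transformation

We now replace $\bar z,\bar w$ by independent complex variables $z^*,w^*$. The kernels $k$ and $\bar k$ become
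$$k=\frac{w^*-z^*}{w-z}+k_\Omega,\qquad k^\sharp=\frac{w-z}{w^*-z^*}+k_\Omega^\sharp .$$
Here $k_\Omega$ and $k_\Omega^\sharp$ are holomorphic in $(z,z^*,w,w^*)$ near $\{(\zeta,1/\zeta,\omega,1/\omega):\zeta,\omega\in\mathbb T\}$. In a circular container they are rational, with denominators $Q(w,z^*)^2$ and $Q(z,w^*)^2$.

For small complex-valued $h$ and $\gamma$, set $X^*(\zeta)=\rho(\zeta)/\zeta$ and $q_\pm=\rho(\omega)\pm\omega\rho'(\omega)$. Define
$$\Theta_{h,\gamma}(z,z^*)=\frac1{2i}\Big\langle(1+\gamma)\Big(\omega^{-2}q_-^{3/2}q_+^{-1/2}\,k^\sharp-\omega^2q_+^{3/2}q_-^{-1/2}\,k\Big)\Big\rangle,$$
where the kernels are evaluated at $(z,z^*,X(\omega),X^*(\omega))$. For real data, $\tau^2d\ell=-\omega^2q_+^{3/2}q_-^{-1/2}d\theta$, so (6) says that $\psi(z)=\Theta_{h,\gamma}(z,\bar z)$. System (1) is therefore
$$\partial_th=\Phi(h,\gamma):=i\zeta\,\Psi',\qquad\Psi(\zeta)=\Theta_{h,\gamma}\big(X(\zeta),X^*(\zeta)\big).\tag{10}$$
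If $h\in E^{1+\alpha}(V)$, this formula makes sense for $\zeta\in\Sigma_V$ in the following two situations.

**(a)** $\Omega$ is arbitrary and $V=e^\delta\mathbb D$, with $0\le\delta\le\delta_0$ for a small $\delta_0>0$ depending on $\Omega$. We set $e_V=1$.

**(b)** $\Omega$ is a disc with $a<1$, and $V$ is admissible with $\overline V\subset U$. We set $e_V=\min(1,\operatorname{dist}(V,\partial U))$.

**Proposition 3.1.** *For each exponent $\alpha\in(0,1)$ there are $c,C>0$ such that, in situations (a) and (b), $\Phi$ is holomorphic from the ball of radius $2ce_V$ of $E^{1+\alpha}(V)\times C^\alpha$ into $E^\alpha(V)$, and is bounded there by $Ce_V^{-4}$.*

The proof is in the Appendix. Since the circle is stationary, $\Phi(0,0)=0$. We write
$$\Phi(h,\gamma)=\mathcal Ah+\mathcal B\gamma+\mathcal N(h,\gamma),$$
where $(\mathcal A,\mathcal B)$ is the differential at the origin. Cauchy's inequality for the second differential gives, for $x_1,x_2$ in the ball of radius $ce_V$,
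$$\|\mathcal N(x_1)-\mathcal N(x_2)\|_{\alpha,V}\le Ce_V^{-6}\big(\|x_1\|+\|x_2\|\big)\|x_1-x_2\|.\tag{11}$$
For real arguments, each of the three terms is real on $\mathbb T$ with zero mean.

## 4 On the linearized system

### 4.1 The linear operators

**Proposition 4.1.** *For real $h$ and $\gamma$,*
$$\mathcal B\gamma=\partial_\theta\operatorname{Im}\Big(\hat\gamma_{-1}\zeta^{-1}-\big\langle\gamma\,\omega^2k_\Omega(\zeta,\omega)\big\rangle\Big),\tag{12}$$
*and $\mathcal A=-\Lambda+\mathcal R$, where*
$$\mathcal Rh=\partial_\theta\Big(2\operatorname{Im}(\hat h_1\zeta)-\tfrac12\big\langle G_\Omega(\zeta,\omega)\,(\partial_\theta+\partial_\theta^3)h\big\rangle\Big).\tag{13}$$
*The operators $\mathcal B$ and $\mathcal R$ have real-analytic kernels. After decreasing $\delta_0$, they are bounded from $L^2(\mathbb T)$ into $E^{1+\alpha}(e^{\delta_0}\mathbb D)$.*

*Proof.* On $\mathbb T$ we have $\tau^2=-\omega^2$ and $(\bar\omega-\bar\zeta)/(\omega-\zeta)=-1/(\zeta\omega)$. So (12) follows from (6).

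Let $h$ be smooth and $\gamma=0$. Integrating by parts in (5) gives
$$\psi(z)=4\int_\Gamma(\kappa+1)\,\partial_\ell G(z,\cdot)\,d\ell,$$
since adding a constant to $\kappa$ does not change the integral. To first order, $\kappa+1=h+\partial_\theta^2h$. The linear part of $\Psi$ is therefore
$$-\tfrac12\big\langle16\pi G(\zeta,\omega)\,(\partial_\theta+\partial_\theta^3)h\big\rangle .$$
The symbol of $\partial_\theta+\partial_\theta^3$ is $-ij(j^2-1)$. For $|j|\ge2$, the convolution kernel $|\zeta-\omega|^2\log|\zeta-\omega|^2$ has Fourier coefficient $2/(|j|(j^2-1))$. This kernel thus contributes to $\mathcal A$ the multiplier $-|j|$ for $|j|\ge2$, and $0$ for $|j|\le1$. This proves (13) for smooth $h$. The general case follows by approximation in $C^{1+\alpha/2}$. The last assertions follow from the analyticity of $G_\Omega$. ∎

### 4.2 A right inverse in a circular container

**Lemma 4.1.** *Let $\Omega$ be a disc with $a<1$. There are bounded real-linear operators $\mathcal S:E_0^\alpha(U)\to C_0^\alpha$ and $\mathcal K_0:C_0^{1+\alpha}\to C_0^\alpha$ such that $\mathcal B\mathcal S=\mathrm{Id}$ and $\mathcal B\mathcal K_0=\mathcal R$.*

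*Proof.* **Step 1: a formula for $\mathcal B$.** Let $P(\zeta)=Q(\zeta,1/\zeta)=D(\zeta)(1-m(\zeta)/\zeta)$. This function is positive on $\mathbb T$. It has no zero in $\Sigma_U$, because $D\ne0$ and $|m(\zeta)|<|\zeta|$ there. From (8) and the identity $\langle\gamma\,\bar\omega(1-m\bar\omega)^{-2}\rangle=\gamma_+'(m)$, we get
$$\mathcal B\gamma=-\partial_\theta\Big(P^2\operatorname{Im}\frac{\zeta\,\gamma_+'(m(\zeta))}{D(\zeta)^2}\Big).\tag{14}$$

**Step 2: inversion.** Suppose that $\zeta W(\zeta)$ is holomorphic in $U$ and $|\zeta W|\le Md_U^{\alpha-1}$. We construct $\gamma$, depending real-linearly on $W$, with
$$\mathcal B\gamma=\partial_\theta\operatorname{Im}W,\qquad\|\gamma\|_\alpha\le CM .$$
Choose the real constant $c_0$ so that $\varphi=(\operatorname{Im}W+c_0)/P^2$ has zero mean on $\mathbb T$. Then $\|\varphi\|_\alpha\le CM$. On $\mathbb T$ we have $2i\operatorname{Im}W=W(\zeta)-\overline{W(1/\bar\zeta)}$. Hence $\varphi$ extends holomorphically to $U\setminus\mathbb D$, with $|\varphi|\le CMd_U^{\alpha-1}$. As $|\varphi_-|\le CM$ outside $\mathbb D$, the function $\varphi_+$ is holomorphic in $U$ and obeys the same bound. It also vanishes at $0$.

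Define $\gamma=2\operatorname{Re}\gamma_+$ by
$$\gamma_+(0)=0,\qquad\gamma_+'(m(\zeta))=-2i\,D(\zeta)^2\varphi_+(\zeta)/\zeta\quad(\zeta\in U).$$
Then $|\gamma_+'|\le CMd_{\mathbb D}^{\alpha-1}$ in $\mathbb D$, and (4) gives $\|\gamma\|_\alpha\le CM$. By (14),
$$\mathcal B\gamma=\partial_\theta(2P^2\operatorname{Re}\varphi_+)=\partial_\theta(P^2\varphi)=\partial_\theta\operatorname{Im}W .$$

**Step 3: the two operators.** For $f\in E_0^\alpha(U)$, apply Step 2 to $W(\zeta)=2\int_0^\zeta f_+(\xi)\,d\xi/\xi$. This defines $\mathcal Sf$.

For $\mathcal K_0$, insert (7) into (13). Trigonometric polynomials of degree at most one in $\omega$ do not contribute. So the second term in the bracket of (13) equals
$$\operatorname{Re}\big\langle(2-\zeta\bar\omega-\omega/\zeta)\log(1-m\bar\omega)\,(\partial_\theta+\partial_\theta^3)h\big\rangle,\qquad m=m(\zeta).$$
Expanding the logarithm, this is the imaginary part of
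$$\sum_{j\ge2}\hat h_j\Big(j(j+1)\zeta m^{j-1}-2(j^2-1)m^j+j(j-1)\frac{m^{j+1}}\zeta\Big).$$
The first term in the bracket of (13) supplies the missing term $j=1$. Hence $\mathcal Rh=\partial_\theta\operatorname{Im}W$, with
$$W=2h_+(m)+2(\zeta-m)h_+'(m)+\frac m\zeta(\zeta-m)^2h_+''(m).$$
By Cauchy's inequality, $|\zeta W|\le C\|h\|_{1+\alpha}d_U^{\alpha-1}$. Step 2 now defines $\mathcal K_0h$. ∎

### 4.3 The non-homogeneous system

**Lemma 4.2.** *Let $T>0$ and $0\le\vartheta<1$. Let $(V_t)_{0\le t\le T}$ be admissible sets with $V_t\subset e^{\vartheta(t-s)}V_s$ for $s\le t$. For real data of zero mean and $t\le T$,*
$$\Big\|e^{-t\Lambda}h_0+\int_0^te^{-(t-s)\Lambda}f(s)\,ds\Big\|_{1+\alpha,V_t}\le C\Big(\|h_0\|_{1+\alpha,V_0}+\sup_{s\le t}\|f(s)\|_{\alpha,V_s}\Big).$$

*Proof.* The term with $h_0$ is handled by (2), since $e^{-t}V_t\subset V_0$. Normalize the supremum to be $1$. The positive-frequency part of the integral is
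$$F(\zeta)=\int_0^tf_+(s,e^{s-t}\zeta)\,ds .$$
For $\zeta\in V_t$, the assumed inclusion and (3) give
$$d_{V_s}(e^{s-t}\zeta)\ge e^{-T}d_{V_t}\big(e^{-(1-\vartheta)(t-s)}\zeta\big)\ge c\,\big(d_{V_t}(\zeta)+t-s\big).$$
The second estimate of (4) then yields
$$|F''|\le C\int_0^t(d_{V_t}+t-s)^{\alpha-2}ds\le Cd_{V_t}^{\alpha-1}.$$
Since $F(0)=0$ and $|F'(0)|\le C$, the first estimate of (4), applied to $F'$, concludes. ∎

## 5 Control operators for the linear system

### 5.1 Unique continuation

**Proposition 5.1.** *Let $\Omega$ be any container, $I\subset\mathbb T$ a nonempty open arc, and $q$ a smooth real function of zero mean. If $\int_{\mathbb T}q\,\mathcal B\gamma\,d\theta=0$ for all $\gamma\in C_c^\infty(I)$, then $q=0$.*

*Proof.* Let $\phi\in\mathcal V$ be the stream function generated by the normal force $qn$ on $\mathbb T$:
$$\int_\Omega\Delta\phi\,\Delta\psi=\int_{\mathbb T}q\,\partial_\theta\psi\,d\theta\qquad\text{for all }\psi\in\mathcal V.\tag{15}$$
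Then $\Delta^2\phi$ is a measure on $\mathbb T$ with smooth density. So $\phi$ is $C^2$ in $\Omega$, and it is smooth near $\partial\Omega$, up to the boundary. Introduce
$$\mathcal L\phi=(|x|^2-1)\Delta\phi-4x\cdot\nabla\phi+4\phi .$$
An elementary computation, valid for distributions, gives
$$\Delta\mathcal L\phi=(|x|^2-1)\Delta^2\phi=0 .$$
Thus $\mathcal L\phi$ is harmonic in all of $\Omega$, including across $\mathbb T$.

On $\mathbb T$, polar coordinates give
$$4\,\tau\cdot\partial_\ell\nabla^\perp\phi=4\,\partial_\theta(\phi-\partial_n\phi)=\partial_\theta\mathcal L\phi .$$
In (15), take for $\psi$ the solution of (5) with $\Gamma=\mathbb T$. We obtain
$$\int_{\mathbb T}q\,\mathcal B\gamma\,d\theta=-\int_{\mathbb T}\gamma\,\partial_\theta\mathcal L\phi\,d\theta .$$
By assumption, $\mathcal L\phi$ equals a constant $c_0$ on $I$. It then equals $c_0$ on $\mathbb T$ by analyticity, in $\mathbb D$ by the maximum principle, and in $\Omega$ by analyticity again.

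We now use the wall. On $\Gamma_0$ we have $\phi=0$ and $\nabla\phi=0$, so $\nabla^2\phi=(\Delta\phi)\,n\otimes n$. The conditions $\mathcal L\phi=c_0$ and $\partial_n\mathcal L\phi=0$ become
$$\Delta\phi=\frac{c_0}{|x|^2-1},\qquad\partial_n\Delta\phi=\frac{2c_0\,x\cdot n}{(|x|^2-1)^2}\qquad\text{on }\Gamma_0.\tag{16}$$
Test (15) with a function that vanishes near $\Gamma_0$ and equals $1$ outside a thin collar of $\Gamma_0$. This gives $\int_{\Gamma_0}\partial_n\Delta\phi\,d\ell=0$, which expresses that the pressure is single-valued. On the other hand, in the unbounded region outside $\Gamma_0$,
$$\operatorname{div}\frac{x}{(|x|^2-1)^2}=-\frac{2(|x|^2+1)}{(|x|^2-1)^3}<0,$$
and this field decays like $|x|^{-3}$. Its flux through $\Gamma_0$ is therefore nonzero, which forces $c_0=0$.

By (16), the function $\Delta\phi$, harmonic in the connected set $\Omega\setminus\overline{\mathbb D}$, has zero Cauchy data on $\Gamma_0$. So it vanishes in that set. For the same reason $\phi$ vanishes there. In $\mathbb D$, the function $\phi$ is then biharmonic with $\phi=\partial_n\phi=0$ on $\mathbb T$, so it vanishes too. Finally (15) gives $\partial_\theta q=0$, hence $q=0$. ∎

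### 5.2 Feedback operator

**Proposition 5.2.** *For every container, every nonempty open arc $I$ and every $\lambda>0$, there is a bounded finite-rank operator $\mathcal K_\lambda$ on $L^2_0(\mathbb T)$, with values in $C_c^\infty(I)$, such that*
$$\|e^{t(\mathcal A+\mathcal B\mathcal K_\lambda)}h_0\|_{1+\alpha}\le Ce^{-2\lambda t}\|h_0\|_{L^2},\qquad t\ge1 .$$

*Proof.* On $L_0^2$, the operator $\mathcal A$ is a bounded perturbation of $-\Lambda$. It therefore generates an analytic semigroup and has compact resolvent. Let $\Pi$ be the real spectral projection associated with its finitely many eigenvalues of real part at least $-2\lambda$. The range of $\Pi^*$ consists of smooth functions, because $\mathcal R^*$ is smoothing.

The map $\Pi\mathcal B:C_c^\infty(I)\to\operatorname{Ran}\Pi$ is onto. Otherwise some nonzero $q\in\operatorname{Ran}\Pi^*$ would contradict Proposition 5.1. Let $\mathcal J$ be a linear right inverse, and set
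$$\mathcal K_\lambda=-\mathcal J(\mathcal A+2\lambda)\Pi .$$
In closed loop, $\partial_t\Pi h=-2\lambda\Pi h$. On $\ker\Pi$, the semigroup $e^{t\mathcal A}$ decays at a rate larger than $2\lambda$. Duhamel's formula gives $\|h(t)\|_{L^2}\le Ce^{-2\lambda t}\|h_0\|_{L^2}$. The Hölder estimate follows from Proposition 4.1 and
$$h(t)=e^{-\Lambda}h(t-1)+\int_{t-1}^te^{-(t-s)\Lambda}(\mathcal R+\mathcal B\mathcal K_\lambda)h(s)\,ds .\qquad∎$$

### 5.3 Null controllability with a source term

Let $\Omega$ be a disc with $a<1$, and let $T>T_*$. Choose $\vartheta\in(T_*/T,1)$, and then $\vartheta'\in(0,\vartheta)$ such that $\overline{\mathbb D}\subset e^{-\vartheta'T}U$. The sets
$$V_t=e^{\vartheta t}\,\mathbb D\ \cap\ e^{-\vartheta'(T-t)}\,U,\qquad0\le t\le T,$$
are admissible. By (3) and (9),
$$V_0=\mathbb D,\qquad V_T=U,\qquad V_t\subset e^{\vartheta(t-s)}V_s\ \ (s\le t),\qquad e_{V_t}\ge c(T-t).\tag{17}$$
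Let $\mathcal F$ be the Banach space of continuous real functions $f$, of zero mean at each time, such that
$$\|f\|_{\mathcal F}=\sup_{t<T}\,(T-t)^{-6}\|f(t)\|_{\alpha,V_t}<\infty .$$

**Proposition 5.3.** *There is a linear map $(h_0,f)\mapsto(h,\gamma)$, defined on $C_0^{1+\alpha}\times\mathcal F$, such that $\partial_th=\mathcal Ah+\mathcal B\gamma+f$, $h(0)=h_0$, and*
$$\|h(t)\|_{1+\alpha,V_t}+\|\gamma(t)\|_\alpha\le C(T-t)^6\big(\|h_0\|_{1+\alpha}+\|f\|_{\mathcal F}\big).\tag{18}$$

*Proof.* We let each contribution evolve until it is holomorphic in $U$, and then switch it off. Fix a smooth function $\chi$ with $\chi=0$ on $[0,\frac{1-\vartheta}2]$ and $\chi=1$ on $[1-\vartheta,1]$. Put $\chi_s(t)=\chi\big(\frac{T-t}{T-s}\big)$ and
$$h(t)=\chi_0(t)e^{-t\Lambda}h_0+\int_0^t\chi_s(t)\,e^{-(t-s)\Lambda}f(s)\,ds .$$
On the support of $\chi_s(t)$ we have $T-s\le C(T-t)$. Lemma 4.2, applied for each fixed $t$ to the source $s\mapsto\chi_s(t)f(s)$, gives the bound (18) for $h$.

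Since $\chi_t(t)=1$, we have $\partial_th+\Lambda h=f+v$, where
$$v(t)=\partial_t\chi_0(t)\,e^{-t\Lambda}h_0+\int_0^t\partial_t\chi_s(t)\,e^{-(t-s)\Lambda}f(s)\,ds .$$
Where $\partial_t\chi_s(t)\ne0$, we also have $t-s\ge\vartheta(T-s)$. By (17), this implies
$$e^{s-t}U\subset e^{-\vartheta(T-s)}V_T\subset V_s .$$
By (2), the operator $e^{-(t-s)\Lambda}$ is then uniformly bounded from $E^\alpha_0(V_s)$ to $E^\alpha_0(U)$. As $|\partial_t\chi_s|\le C/(T-s)$, we get
$$\|v(t)\|_{\alpha,U}\le C(T-t)^6\big(\|h_0\|_{1+\alpha}+\|f\|_{\mathcal F}\big).$$
Set $\gamma=\mathcal Sv-\mathcal K_0h$. By Lemma 4.1, $\gamma$ satisfies (18), and $\mathcal Ah+\mathcal B\gamma=-\Lambda h+v$. ∎

## 6 Control of the nonlinear system

### 6.1 Wellposedness and feedback stabilization

**Proposition 6.1.** *Let $\Omega$ be any container, $T>0$, $V=e^\delta\mathbb D$ with $0\le\delta\le\delta_0$, and $\mathcal K=0$ or $\mathcal K=\mathcal K_\lambda$. Let $h_0\in E_0^{1+\alpha}(V)$ and let $\gamma$ be a control. If*
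$$\epsilon=\|h_0\|_{1+\alpha,V}+\sup_t\|\gamma(t)\|_\alpha$$
*is small enough, the equation $\partial_th=\Phi(h,\mathcal Kh+\gamma)$ has a unique solution on $[0,T]$ with $h(0)=h_0$. In the norm $\sup_t\|\cdot\|_{1+\alpha,V}$, this solution is bounded by $C\epsilon$ and lies within $C\epsilon^2$ of the solution of the linearized equation.*

*Proof.* Solve $\partial_th=(\mathcal A+\mathcal B\mathcal K)h+\mathcal B\gamma+f$ in $L_0^2$. Then regard $(\mathcal R+\mathcal B\mathcal K)h+\mathcal B\gamma$ as an additional source for $\partial_t+\Lambda$. Proposition 4.1 and Lemma 4.2, with $V_t=V$, give
$$\sup_t\|h\|_{1+\alpha,V}\le C\big(\epsilon+\sup_t\|f\|_{\alpha,V}\big).$$
By (11), the map $f\mapsto\mathcal N(h,\mathcal Kh+\gamma)$ is a contraction of the ball $\sup_t\|f\|_{\alpha,V}\le\epsilon$, and its fixed point has norm at most $C\epsilon^2$. This gives existence and both bounds.

Any other solution is continuous in time with values in $C^{1+\alpha/2}$. The same estimates, with exponent $\alpha/2$ and $V=\mathbb D$, show that it agrees with ours as long as it remains small in that norm. By continuity the two agree on $[0,T]$. ∎

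*Proof of Theorem 1.2(i).* By Proposition 5.2, we can fix $T$ so that $e^{T(\mathcal A+\mathcal B\mathcal K_\lambda)}$ has norm at most $\frac12e^{-\lambda T}$ on $C_0^{1+\alpha}$. Apply Proposition 6.1 with $\delta=0$ and $\gamma=0$. For small $h_0$,
$$\|h(T)\|_{1+\alpha}\le\tfrac12e^{-\lambda T}\|h_0\|_{1+\alpha}+C\|h_0\|_{1+\alpha}^2\le e^{-\lambda T}\|h_0\|_{1+\alpha},$$
and $\|h(t)\|_{1+\alpha}\le C\|h_0\|_{1+\alpha}$ on $[0,T]$. Iterating over consecutive intervals of length $T$ proves the claim. ∎

### 6.2 Controllability above the minimal time

*Proof of Theorem 1.1(i).* Let $\epsilon=\|h_0\|_{1+\alpha}$. For $\|f\|_{\mathcal F}\le\epsilon$, let $(h,\gamma)$ be given by Proposition 5.3, and set $\mathcal T(f)=\mathcal N(h,\gamma)$. If $\epsilon$ is small, (17) and (18) show that $(h(t),\gamma(t))$ lies, for each $t<T$, in the ball where (11) holds with $V=V_t$. Since $e_{V_t}^{-6}(T-t)^{12}\le C(T-t)^6$, we obtain
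$$\|\mathcal T(f)\|_{\mathcal F}\le C\epsilon^2,\qquad\|\mathcal T(f_1)-\mathcal T(f_2)\|_{\mathcal F}\le C\epsilon\|f_1-f_2\|_{\mathcal F}.$$
For small $\epsilon$, the map $\mathcal T$ therefore has a fixed point. The corresponding pair $(h,\gamma)$ solves (10), and (18) is the announced estimate. ∎

### 6.3 Lack of controllability below the minimal time

**Proposition 6.2.** *Let $0<T<T'$. Assume that, for $w$ near $\mathbb T$ and $w^*=\bar w$, the kernels $k_\Omega$ and $k_\Omega^\sharp$ continue holomorphically in $(z,z^*)$ to a fixed neighbourhood $\mathcal U$ of $\{(\zeta,1/\zeta):1\le\zeta\le e^{T'}\}$, and are jointly continuous in $(z,z^*,w)$. Then the conclusion of Theorem 1.1(ii) holds in time $T$.*

*Proof.* **Step 1: the datum.** Choose $\delta>0$ so small that $3\delta\le\delta_0$ and $(e^\xi,e^{-\xi})\in\mathcal U$ for all $\xi$ in the rectangle
$$\mathcal O=\{\delta\le\operatorname{Re}\xi\le T+5\delta,\ |\operatorname{Im}\xi|\le2\delta\}.$$
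Let $V=e^{3\delta}\mathbb D$ and
$$h_*=\sum_{j\ge1}j^{-3}e^{-3\delta j}\cos j\theta .$$
Then $h_*\in E_0^{1+\alpha}(V)$. Its second derivative is unbounded near $\zeta=e^{3\delta}$, so $h_*$ does not continue holomorphically across that point.

Suppose that a control with $\sup_t\|\gamma\|_\alpha\le\epsilon$ steers $\eta h_*$ to $0$ at time $T$, where $0<\eta\le\epsilon$. We derive a contradiction for small $\epsilon$. By Proposition 6.1, $\|h(t)\|_{1+\alpha,V}\le C\epsilon$ on $[0,T]$.

**Step 2: a conservation law.** Fix $y_0>0$ so small that, for $\xi\in\mathcal O$ and $|y|\le y_0$, the point
$$(z,z^*)=\sqrt{1+2y}\,(e^\xi,e^{-\xi})$$
lies in $\mathcal U$ and satisfies $|z|\ge e^{\delta/2}$ and $|z^*|\le e^{-\delta/2}$. For small $\epsilon$, the function
$$H(t,\xi,y)=i\,\Theta_{h(t),\gamma(t)}(z,z^*)$$
is then continuous, and holomorphic in $(\xi,y)$.

We compute it for $h=\gamma=0$. For $|z|>1>|z^*|$, geometric series give
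$$\Big\langle\omega^2\frac{\bar\omega-z^*}{\omega-z}\Big\rangle=0,\qquad\Big\langle\omega^{-2}\frac{\omega-z}{\bar\omega-z^*}\Big\rangle=1-zz^* .$$
The first identity holds for every $z^*$. Since $\psi=0$ at rest, it shows that the contribution of $k_\Omega$ to (6) vanishes in $\Omega\setminus\overline{\mathbb D}$. By analyticity this contribution vanishes identically, and so does its continuation. Hence $i\Theta_{0,0}=(1-zz^*)/2=-y$. Consequently
$$H=-y+o(1)\quad\text{as }\epsilon\to0,\tag{19}$$
uniformly in $(t,\xi,y)$ and in the trajectory. By Cauchy's inequality, (19) can be differentiated in $(\xi,y)$ on interior compact sets.

Let $\mathcal D=\{|\xi-3\delta|<\delta\}$ and $\mathcal D^-=\mathcal D\cap\{\operatorname{Re}\xi<3\delta\}$. The identity $h(t)=h(0)+\int_0^t\Phi(h,\gamma)\,ds$ holds on $\mathbb T$, hence on $\Sigma_V$. So $Y(t,\xi)=h(t,e^\xi)$ satisfies
$$\partial_tY=\partial_\xi\big(H(t,\xi,Y)\big)\qquad\text{on }[0,T]\times\mathcal D^-.\tag{20}$$

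**Step 3: characteristics.** Consider the holomorphic differential system
$$\dot\xi=-\partial_yH=1+o(1),\qquad\dot y=\partial_\xi H=o(1).\tag{21}$$
Start at a time $t\in[0,T]$ from $\xi\in\mathcal D$ and $|y|<y_0/2$. For small $\epsilon$, the solution stays in a fixed interior compact subset of $\mathcal O\times\{|y|\le y_0\}$ up to time $T$. Let $J(t,\xi,y)$ be its second component at time $T$. Then $J$ is holomorphic in $(\xi,y)$ and $J=y+o(1)$. Set
$$Z(t,\xi)=J\big(t,\xi,Y(t,\xi)\big),\qquad\xi\in\mathcal D^- .$$
This function is holomorphic in $\xi$, and $Z(T,\cdot)=Y(T,\cdot)=0$.

Suppose $Z(t',\cdot)=0$, and let $0\le t'-t\le\delta/4$. For $\xi(t)$ close to $5\delta/2$, the solution of $\dot\xi=-\partial_yH(s,\xi,Y(s,\xi))$ stays in $\mathcal D^-$ for $s\in[t,t']$. By (20), the pair $(\xi(s),Y(s,\xi(s)))$ solves (21). Hence $Z(t,\xi(t))=Z(t',\xi(t'))=0$. So $Z(t,\cdot)$ vanishes on an open set, and therefore on all of $\mathcal D^-$. After finitely many such steps,
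$$J\big(0,\xi,\eta h_*(e^\xi)\big)=0\qquad\text{on }\mathcal D^- .$$

By continuity this also holds at $\xi=3\delta$, where $\partial_yJ=1+o(1)\ne0$. The holomorphic implicit function theorem now continues $\eta h_*(e^\xi)$ across $\xi=3\delta$. This contradicts Step 1. ∎

*Proof of Theorem 1.1(ii).* Choose $T'\in(T,T_*)$. For $1\le\zeta\le e^{T'}$ and $\omega\in\mathbb T$, the denominators of $k_\Omega$ and $k^\sharp_\Omega$ are the squares of $Q(\omega,1/\zeta)$ and $Q(\zeta,\bar\omega)$. The first does not vanish because both arguments lie in $\overline{\mathbb D}$. The second does not vanish because $\zeta\in U$, by (9). So Proposition 6.2 applies. ∎

*Proof of Theorem 1.2(ii).* After a rotation, $[0,e^{T'}]\subset\Omega$ for some $T'>T$. Let $\Omega'\Subset\Omega$ be a simply connected neighbourhood of $\overline{\mathbb D}\cup[0,e^{T'}]$, symmetric about the real axis. By Goursat's representation, every complex-valued biharmonic function in $\Omega'$ has the form
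$$\bar zf_1(z)+f_2(z)+zf_3(\bar z)+f_4(\bar z),$$
with $f_j$ holomorphic in $\Omega'$. Once normalized at $0$, the $f_j$ depend linearly and continuously on the function, for locally uniform convergence. Both $k_\Omega$ and its conjugate are biharmonic in $z$. Replacing $\bar z$ by $z^*$ continues them to $\mathcal U=\Omega'\times\Omega'$, and Proposition 6.2 applies. ∎

## 7 Comments on possible extensions

The following questions are not settled here.

- **The critical time.** Theorem 1.1 says nothing about $T=T_*$. Our construction needs $\vartheta<1$ in Lemma 4.2.
- **Other containers, and localized exact controls.** Exact controllability relies on Lemma 4.1, where the wall is a circle and $\gamma$ acts on the whole interface. We do not know which other containers admit a finite control time, or whether a control supported on an arc can achieve one.
- **Different viscosities.** Formula (6) uses the equality of the viscosities. Otherwise the velocity is determined by an integral equation on $\Gamma(t)$, which would have to be solved in the spaces $E^\beta(V)$.
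- **Large controls.** The negative results concern small variations of the surface tension. They do not exclude reaching a circle with $a\ge r$ by means of large ones.

## A Appendix

### A.1 Proof of Proposition 3.1

The argument is a Hölder estimate for a commutator kernel. Estimates of this type on the real curve are standard, see [MRS19]. We need them uniformly on $\Sigma=\Sigma_V$.

**Step 1: divided differences.** For small $h$, the function $\rho=\sqrt{1+2h}$ satisfies $\|\rho-1\|_{1+\alpha,V}\le C\|h\|_{1+\alpha,V}$. For $\zeta,\omega\in\Sigma$, put $\rho[\zeta,\omega]=(\rho(\zeta)-\rho(\omega))/(\zeta-\omega)$. Then
$$|\rho[\zeta,\omega]|\le C\|h\|_{1+\alpha,V},\qquad|\rho[\zeta,\omega]-\rho'(\zeta)|\le C|\zeta-\omega|^\alpha.\tag{22}$$
To see this, integrate $\rho_+'$ along the segment $[\omega,\zeta]\subset\overline V$, and integrate $\rho_-'$ along a path outside $\mathbb D$ of length at most $C|\zeta-\omega|$.

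Let $\zeta_1,\zeta_2\in\Sigma$ and $\varsigma=|\zeta_1-\zeta_2|$. The identity
$$(\zeta_1-\omega)\big(\rho[\zeta_1,\omega]-\rho[\zeta_2,\omega]\big)=(\zeta_1-\zeta_2)\big(\rho[\zeta_1,\zeta_2]-\rho[\zeta_2,\omega]\big)$$
and (22) give
$$|\rho[\zeta_1,\omega]-\rho[\zeta_2,\omega]|\le C\varsigma\,|\zeta_1-\omega|^{\alpha-1}\qquad\text{if }|\zeta_1-\omega|>2\varsigma.\tag{23}$$
For the remaining $\omega$, the difference is at most $C\varsigma^\alpha$ by (22). By symmetry, $\rho[\cdot,\cdot]$ is bounded in $C^\alpha(\Sigma\times\Sigma)$.

**Step 2: the form of $\Psi'$.** We have
$$\frac{X^*(\omega)-X^*(\zeta)}{X(\omega)-X(\zeta)}=-\frac1{\zeta\omega}\,\frac{\rho(\zeta)-\zeta\rho[\zeta,\omega]}{\rho(\zeta)+\omega\rho[\zeta,\omega]} .$$
So $\Psi$ is a sum of two terms of the form
$$\oint_{\mathbb T}b(\omega)\,F\big(\zeta,\omega,\rho(\zeta),\rho(\omega),\rho[\zeta,\omega]\big)\,d\omega,\qquad\|b\|_\alpha\le C .$$
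The function $F$ is holomorphic and bounded by $Ce_V^{-2}$ in a $c_1e_V$-neighbourhood of $\Sigma\times\mathbb T\times\{(1,1,0)\}$, for some fixed $c_1>0$. In situation (a), this follows from the analyticity of $G_\Omega$ when $\delta_0$ is small. In situation (b), it follows from
$$|Q(\omega,1/\zeta)|\ge R^2-(1+a)^2,\qquad|Q(\zeta,1/\omega)|\ge|D(\zeta)|\big(1-|m(\zeta)|\big)\ge e_V/C .$$
On the neighbourhood of half that size, the derivatives of $F$ of order $j\le2$ are bounded by $Ce_V^{-2-j}$. We choose $c$ so that the arguments of $F$ stay in the neighbourhood of a quarter of that size.

Let
$$N(\zeta,\omega)=\partial_\zeta\rho[\zeta,\omega]=\frac{\rho'(\zeta)-\rho[\zeta,\omega]}{\zeta-\omega}.$$
By (22), $|N|\le C|\zeta-\omega|^{\alpha-1}$. This bound is uniformly integrable in $\omega$, so we may differentiate under the integral:
$$\Psi'(\zeta)=\oint b_0(\zeta,\omega)\,d\omega+\oint b_1(\zeta,\omega)N(\zeta,\omega)\,d\omega .$$
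By Step 1, $b_0$ and $b_1$ are bounded by $Ce_V^{-4}$ in $C^\alpha(\Sigma\times\mathbb T)$. In particular $|\Psi'|\le Ce_V^{-4}$.

**Step 3: the Hölder estimate.** In $\Psi'(\zeta_1)-\Psi'(\zeta_2)$, the variations of $b_0$ and $b_1$ in $\zeta$ contribute at most $Ce_V^{-4}\varsigma^\alpha$. With $b=b_1(\zeta_1,\cdot)$, it remains to show that
$$\Big|\oint b(\omega)\big(N(\zeta_1,\omega)-N(\zeta_2,\omega)\big)\,d\omega\Big|\le C\|b\|_\alpha\,\varsigma^\alpha .$$
The region $|\zeta_1-\omega|\le2\varsigma$ is controlled by the bound on $N$. In its complement, (22) and (23) give
$$N(\zeta_1,\omega)-N(\zeta_2,\omega)=\frac{\rho'(\zeta_1)-\rho'(\zeta_2)}{\zeta_1-\omega}+O\big(\varsigma|\zeta_1-\omega|^{\alpha-2}\big),$$
and the remainder integrates to $O(\varsigma^\alpha)$. Since $|\rho'(\zeta_1)-\rho'(\zeta_2)|\le C\varsigma^\alpha$, it suffices to check that
$$\Big|\int_{|\zeta_1-\omega|>2\varsigma}\frac{b(\omega)}{\zeta_1-\omega}\,d\omega\Big|\le C\|b\|_\alpha .$$
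Subtracting the constant $b(\zeta_1/|\zeta_1|)$ from $b$ leaves an integrand bounded by $C\|b\|_\alpha|\zeta_1-\omega|^{\alpha-1}$. For the constant, the domain of integration is empty, the whole circle, or an arc whose ends are equidistant from $\zeta_1$. The integral of $d\omega/(\zeta_1-\omega)$ then reduces to a variation of argument, which is bounded.

Thus $\Phi(h,\gamma)=i\zeta\Psi'$ is bounded by $Ce_V^{-4}$ in $C^\alpha(\Sigma)$, and it is holomorphic in the interior of $\Sigma$. For each $\zeta$, its value depends holomorphically on $(h,\gamma)$. Point values and their difference quotients determine the Hölder norm, so the bounded map $\Phi$ is holomorphic with values in $E^\alpha(V)$. ∎
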